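\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\stm}[2]{\bigskip\textbf{#1.} {\itshape #2}\bigskip}

\begin{document}

\begin{center}
{\Large \textbf{Existence of best approximations for single hidden layer
neural networks with fixed weights}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} \textit{We prove that on a ball, or on any smooth convex
body, sums of ridge functions with fixed weights provide a best uniform
approximation to every continuous function if and only if the weights are
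linearly independent. We also solve the existence problem for two weights on
every convex body, and for sums of functions of fewer variables on the cube.}

\bigskip\bigskip

\centerline{\textbf{1. INTRODUCTION}}

\bigskip

Neural networks whose weights are chosen in advance are closely tied to a
classical subject, the approximation of a multivariate function by sums of
functions of fewer variables. Such networks are in general not dense in the
space of continuous functions. One therefore wants to know how large the
approximation error is, and whether it is attained.

Fix nonzero, pairwise nonparallel \textit{weights}
$\ba^{1},\dots,\ba^{r}\in\R^{d}$ and a continuous \textit{activation function}
$\sigma$. The single hidden layer networks with these weights form the space
\[
\mathcal{N}(\sigma)=span\,\{\sigma(\ba^{i}\cdot\bx-\theta):\ 1\le i\le r,\ \theta\in\R\},
\]
which is contained in the space of sums of \textit{ridge functions}
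\[
\cR=\Big\{\sum_{i=1}^{r}g_{i}(\ba^{i}\cdot\bx):\ g_{i}\in C(\R)\Big\}.
\]
Suppose $\sigma$ is not \textit{mean periodic}, that is, its translates span a
dense subspace of $C(\R)$. Every continuous sigmoidal function is of this kind
(see \cite{Pin}). Then the two spaces have the same closure in $C(Q)$ for
every compact $Q$. The best approximations to $f$ from this closure are
exactly the uniform limits of minimizing sequences of networks.

A subspace of $C(Q)$ is \textit{proximinal} if it contains a best
approximation to every $f\in C(Q)$. Diliberto and Straus \cite{DS} and
Kolmogorov (see \cite{Ofm}) proved that the sums $g(x)+h(y)$ are proximinal on
a rectangle with sides parallel to the axes. Garkavi, Medvedev and Khavinson
\cite{GMK1,GMK2} extended this to sets with suitable maximal cross sections
(see also \cite{Kh}). Ismailov \cite{Is09} derived from their work a
sufficient condition for two weights. It covers, for instance, a ball with two
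orthogonal weights. He conjectured that for $r=2$ the space $\cR$ is proximinal
exactly when the irreducible paths of $Q$ have bounded lengths. By a theorem of
Medvedev \cite{Med}, the latter condition means that $\cR$ is closed. The
existence of a best approximation was later taken as a hypothesis in
Ismailov's error formula for networks with two fixed weights \cite{Is22}, and
in its extension to two algebras \cite{AI}. The examples of nonexistence known
to us concern two weights and depend on the shape of $Q$ (see \cite{Is09,Kh}).

In this paper we show that on a smooth convex body $\cR$ is proximinal if and
only if the weights are linearly independent. For dependent weights existence
fails on \textit{every} compact set with an interior point, even in the
closure of $\cR$. For two weights we describe all convex bodies on which $\cR$
is proximinal. This proves Ismailov's conjecture on $C(Q)$ for convex bodies,
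and we show that it is false for general compact sets. In particular, the
proximinality problem is solved for all planar convex bodies and any number of
weights.

We then prove that smoothness of $f$ is no remedy. For any five weights in the
plane there is an infinitely differentiable function with no best
approximation. Finally, we show that sums of functions of prescribed groups of
variables, such as $g(x,y)+h(y,z)+k(x,z)$, are proximinal on the cube only in
the classical case of disjoint groups.

\bigskip\bigskip

\centerline{\textbf{2. THE MAIN RESULT}}

\bigskip

For $f\in C(Q)$ put $E(f)=\inf_{v\in\cR}\|f-v\|$, where the norm is the uniform
norm on $Q$. A \textit{convex body} is a compact convex set with interior
points. It is \textit{smooth} if it has only one supporting hyperplane at each
boundary point.

We begin with independent weights. If $Q$ is a convex body and
$A\bx=(\ba^{1}\cdot\bx,\dots,\ba^{r}\cdot\bx)$, then $P=A(Q)$ is a convex body
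in $\R^{r}$. Let $I_{i}$ be its projection on the $i$-th axis, let
$K=I_{1}\times\dots\times I_{r}$, and let $P^{*}$ be the interior of $P$
relative to $K$. The coordinate vectors are denoted by $\mathbf{e}_{j}$.

\stm{Definition 2.1}{The body $P$ is admissible if for any $z\in P$ and
$w\in\Int P$ there is an index $j$ such that
$z+\varepsilon(w_{j}-z_{j})\mathbf{e}_{j}\in P^{*}$ for all sufficiently small
$\varepsilon>0$.}

Coordinate boxes and the standard simplex are admissible. If $Q$ is smooth,
then $P$ is smooth, and hence admissible. Indeed, let $n$ be the outer normal
at a boundary point $z$. Since $n\cdot(w-z)<0$, we have
$n_{j}(w_{j}-z_{j})<0$ for some $j$, and the corresponding direction leads into
$\Int P$.

In the next two lemmas $P$ is admissible and $f\in C(Q)$ is fixed. For
$z\in P$ put
\[
L(z)=\max_{\bx\in Q,\,A\bx=z}f(\bx)-E(f),\qquad
U(z)=\min_{\bx\in Q,\,A\bx=z}f(\bx)+E(f).
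\]
To find a best approximation we need continuous functions $g_{i}$ such that
\[
L(w)\le\sum_{i=1}^{r}g_{i}(w_{i})\le U(w)\tag{2.1}
\]
on $P$. By compactness of $Q$, the functions $U$ and $-L$ are lower
semicontinuous. By convexity of $Q$,
\[
U((1-\lambda)z+\lambda w)\le U(z)+\omega_{f}(\lambda\operatorname{diam}Q)
\qquad(z,w\in P,\ 0\le\lambda\le1),
\]
where $\omega_{f}$ is the modulus of continuity of $f$, and the same holds for
$-L$. Thus $U$ and $L$ are continuous along every segment in $P$. They are also
continuous at each point of $P^{*}$, because near such a point $P$ is a cone
with vertex at that point.

Admissibility allows the coordinates to approach a point independently, in the
following sense.

\medskip

$(*)$ \textit{Let $z\in P$ and $w\in\Int P$. For each $i$ let
$t_{i}^{n}\to z_{i}$, with $\sign(t_{i}^{n}-z_{i})=\sign(w_{i}-z_{i})$. Then one
can pass to subsequences, separately for each $i$, so that
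$t^{n}=(t_{1}^{n},\dots,t_{r}^{n})\in\Int P$, $U(t^{n})\to U(z)$ and
$L(t^{n})\to L(z)$.}

\medskip

To see this, take $j$ from Definition 2.1. For large $n$ we have
$t_{i}^{n}\in\Int I_{i}$ and
$y^{n}=z+(t_{j}^{n}-z_{j})\mathbf{e}_{j}\in P^{*}$. Continuity along segments
gives $U(y^{n})\to U(z)$ and $L(y^{n})\to L(z)$. Now take the other coordinates
sufficiently far out in their sequences. The resulting point lies in
$P^{*}\cap\Int K=\Int P$ and is as close to $y^{n}$ as we wish. Since $U$ and
$L$ are continuous at $y^{n}$, $(*)$ follows.

\stm{Lemma 2.1}{There are bounded functions $g_{i}$ on $\Int I_{i}$ which have
one-sided limits at all points of $I_{i}$ and satisfy (2.1) on $\Int P$.}

\begin{proof}
Every $t\in I_{i}$ has a neighborhood in $I_{i}$ which is the projection of a
segment in $P$ parallel to $\mathbf{e}_{i}$. This is clear for interior $t$. If
$t$ is an endpoint, apply Definition 2.1 to a point $z$ with $z_{i}=t$. For
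$j=i$ it gives the segment. For $j\ne i$ it gives a point of $P^{*}$ with $i$-th
coordinate $t$, and a suitable segment starts there.

Finitely many such neighborhoods cover $I_{i}$. Hence the summands of a
minimizing sequence have uniformly bounded oscillations on the intervals
$I_{i}$. After adding constants with zero sum, they are uniformly bounded. By
Tychonoff's theorem they have a pointwise cluster point $(g_{1},\dots,g_{r})$,
which satisfies (2.1).

We now apply the $c$-transform of transportation theory, replacing $g_{1}$ by
\[
g(s)=\inf\Big\{U(w)-\sum_{i\ge2}g_{i}(w_{i}):\ w\in\Int P,\ w_{1}=s\Big\}.
\]
This function is bounded and $g\ge g_{1}$, so (2.1) still holds on $\Int P$.
Let $\mu$ be the lower limit of $g(s)$ as $s$ tends to $t\in I_{1}$ from one
side. Choose $w^{n}\in\Int P$ with $w_{1}^{n}\to t$ from that side and
$U(w^{n})-\sum_{i\ge2}g_{i}(w_{i}^{n})\to\mu$. We may assume that $w^{n}\to z$,
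that $g_{i}(w_{i}^{n})\to\gamma_{i}$, and that the signs of $w_{i}^{n}-z_{i}$ do
not depend on $n$. By semicontinuity, $U(z)-\sum_{i\ge2}\gamma_{i}\le\mu$.

Let $s^{n}\to t$ realize the upper limit of $g$ from the same side. Applying
$(*)$ to the sequences $s^{n},w_{2}^{n},\dots,w_{r}^{n}$, we find that this
upper limit is at most $U(z)-\sum_{i\ge2}\gamma_{i}$. So the one-sided limit
exists. It remains to treat $g_{2},\dots,g_{r}$ in turn in the same way.
\end{proof}

The function $g_{i}$ of Lemma 2.1 is discontinuous on an at most countable set
$N_{i}$. We fix these sets and the dense subset
$D=\{w\in\Int P:w_{i}\notin N_{i}\text{ for all }i\}$ of $P$. Call a tuple of
functions on the intervals $\Int I_{i}$ \textit{feasible} if they are right
continuous, have finite one-sided limits at all points of $I_{i}$, and satisfy
(2.1) on $D$. Replacing $g_{i}(t)$ by $g_{i}(t+0)$ gives a feasible tuple.

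\stm{Lemma 2.2}{Let $(g_{i})$ be a feasible tuple whose jumps are at most
$\Lambda>0$ in absolute value. Then there is a feasible tuple $(\tilde g_{i})$
with $|\tilde g_{i}-g_{i}|\le\Lambda/4$ whose jumps are at most $3\Lambda/4$ in
absolute value.}

\begin{proof}
Let $J_{i}(t)$ be the jump of $g_{i}$ at $t$, with $J_{i}=0$ at the endpoints of
$I_{i}$. Put $\psi(J)=(|J|-\Lambda/2)_{+}\sign J$. Both $\psi(J)$ and
$J-\psi(J)$ are odd and nondecreasing. Only finitely many of the numbers
$\psi(J_{i}(t))$ are nonzero, so there is a right continuous step function
$s_{i}$ with these jumps. Write $u(w)=\sum g_{i}(w_{i})$ and
$s(w)=\sum s_{i}(w_{i})$. We claim that each $z\in P$ has a neighborhood in
which
\[
L(w)\le u(w)+\tfrac12\big(s(w')-s(w)\big)\le U(w)\qquad(w\in D,\ w'\in\Int P).\tag{2.2}
\]
It suffices to prove the right inequality, since we may change the signs of $f$
and all $g_{i}$.

Each $\beta\in\{\pm1\}^{r}$ defines an open orthant with vertex $z$. Call
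$\beta$ \textit{inward} if this orthant meets $K$, and let $\mathcal{B}$ be the
set of those $\beta$ for which it meets $P$. For $\beta\in\mathcal{B}$ let
$u_{\beta}$ and $s_{\beta}$ be the limits of $u$ and $s$ at $z$ within the
orthant. Property $(*)$, used with sequences that avoid the sets $N_{i}$, gives
$u_{\beta}\le U(z)$. With $J_{i}=J_{i}(z_{i})$ and constants $c,c'$ independent
of $\beta$, we have
\[
s_{\beta}=c+\tfrac12\sum\beta_{i}\psi(J_{i}),\qquad
u_{\beta}-s_{\beta}=c'+\tfrac12\sum\beta_{i}\big(J_{i}-\psi(J_{i})\big).\tag{2.3}
\]

We show that a single $\beta^{*}\in\mathcal{B}$ maximizes both expressions on
$\mathcal{B}$. Call a direction $\pm\mathbf{e}_{j}$ \textit{free} if
$z\pm\varepsilon\mathbf{e}_{j}\in P^{*}$ for all small $\varepsilon>0$. By
admissibility, an inward $\beta$ belongs to $\mathcal{B}$ if and only if some
$\beta_{j}\mathbf{e}_{j}$ is free. Choose an inward $\beta^{0}$ with
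$\beta_{i}^{0}J_{i}\ge0$ for all $i$. If $\beta^{0}\in\mathcal{B}$, take
$\beta^{*}=\beta^{0}$. Otherwise every $\beta\in\mathcal{B}$ differs from
$\beta^{0}$ at some index $j$ for which $-\beta_{j}^{0}\mathbf{e}_{j}$ is free.
Among the indices with $-\beta_{j}^{0}\mathbf{e}_{j}$ free, choose one with the
least $|J_{j}|$, and change only this sign in $\beta^{0}$. The resulting vector
$\beta^{*}$ lies in $\mathcal{B}$. It maximizes both sums in (2.3), because
$\psi(J)$ and $J-\psi(J)$ are odd and nondecreasing. Consequently,
\[
U(z)-u_{\beta}\ge u_{\beta^{*}}-u_{\beta}\ge s_{\beta^{*}}-s_{\beta}\ge0
\qquad(\beta\in\mathcal{B}).\tag{2.4}
\]

To a point $w\in\Int P$ assign the vector $\beta\in\mathcal{B}$ with
$\beta_{i}=1$ exactly when $w_{i}\ge z_{i}$. If $w$ is close to $z$, then
$s(w)=s_{\beta}$ and $u(w)$ is close to $u_{\beta}$. For $w\in D$ and
$w'\in\Int P$ close to $z$ we obtain
\[
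U(w)-u(w)\ge\tfrac12(s_{\beta^{*}}-s_{\beta})\ge\tfrac12\big(s(w')-s(w)\big).
\]
The first inequality follows from (2.1) if $s_{\beta^{*}}=s_{\beta}$, and from
(2.4) and the semicontinuity of $U$ otherwise. This proves the claim.

By compactness, (2.2) holds whenever $|w-w'|$ is less than a fixed positive
number. For small $\lambda>0$ put
\[
\tilde s_{i}(t)=\frac{1}{\operatorname{vol}P}\int_{P}s_{i}\big((1-\lambda)t+\lambda y_{i}\big)\,dy,
\qquad\tilde g_{i}=g_{i}+\tfrac12(\tilde s_{i}-s_{i}).
\]
The functions $\tilde s_{i}$ are continuous on $I_{i}$. Averaging (2.2) over
$w'=(1-\lambda)w+\lambda y$ shows that $(\tilde g_{i})$ is feasible. Its jumps
are $J_{i}-\psi(J_{i})/2$, of absolute value at most $3\Lambda/4$. Finally, for
small $\lambda$ the function $s_{i}$ jumps at most once between $t$ and
$(1-\lambda)t+\lambda y_{i}$, so $|\tilde s_{i}-s_{i}|\le\Lambda/2$.
\end{proof}

We turn to dependent weights. With Section 3 in mind, we state the next
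definition and lemma for surjective linear maps $A_{i}:\R^{d}\to\R^{d_{i}}$,
$i=1,\dots,r$, where $r\ge2$ and $\ker A_{j}\not\subset\ker A_{i}$ for $i\ne j$.
A function $g(A_{i}\bx)$ is said to be of \textit{type} $i$, and $\cR$ denotes
the space of sums of continuous functions of types $1,\dots,r$. Ridge functions
correspond to $A_{i}\bx=\ba^{i}\cdot\bx$.

\stm{Definition 2.2}{Consider finitely many unknown functions $u_{\alpha}$,
each of a prescribed type, and finitely many inequalities
\[
\pm u_{\alpha_{1}}(\bx)\pm\dots\pm u_{\alpha_{k}}(\bx)\le V(\bx).
\]
In each inequality the signs and the continuous function $V$ are given, and
the unknowns have distinct types. This system is called an obstruction if it
has a bounded Borel solution on $\R^{d}$, but on some closed ball centered at
the origin it is not satisfied by any continuous functions.}

An obstruction for some of the maps $A_{i}$ is also an obstruction for all of
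them. The next lemma encodes a whole obstruction in one function. Its point
configuration enlarges the familiar cycle of $2^{r}$ points used in
interpolation by ridge functions (see \cite{BP}).

\stm{Lemma 2.3}{Suppose an obstruction exists. Then for any open ball $B_{0}$
there are a continuous function $f$ supported in $B_{0}$ and a number $M$ such
that $\inf_{v\in\cR}\sup_{\R^{d}}|f-v|\le M$, but no $v\in\cR$ satisfies
$|f-v|\le M$ on $B_{0}$. If all the right-hand sides $V$ are infinitely
differentiable, or all have modulus of continuity $O(1/\log(1/h))$, then the
same is true of $f$.}

\begin{proof}
The space $\cR$ is invariant under translations and dilations, so it is enough
to construct $f$ for one large ball $B_{0}$. Let $B$ be the ball of Definition
2.2.

Number the inequalities by $e=1,\dots,N$, repeating some of them so that $N$ is
at least the number of unknowns. Identify $\{-N,\dots,N\}$ with $\Z_{q}$,
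$q=2N+1$. Let $\rho_{i,1},\rho_{i,2},\dots$ be the functions of type $i$ in the
bounded solution. Put $\rho_{i,-c}=-\rho_{i,c}$, and $\rho_{i,c}=0$ for the
remaining $c\in\Z_{q}$. Inequality $e$ then reads
\[
\sum_{i=1}^{r}\rho_{i,c_{i}^{e}}\le V_{e},
\]
where $c_{i}^{e}=0$ if type $i$ does not occur in it.

For an $r\times r$ matrix $Y$ over $\Z_{q}$ with rows $Y_{j}$, put
$c_{i}(Y)=\sum_{j\ne i}Y_{ji}$. Let
\[
\Omega_{e}=\{Y:\ c_{i}(Y)=c_{i}^{e}\text{ for all }i,\ \operatorname{tr}Y=e\}.
\]
The $2N$ sets $\pm\Omega_{e}$ are disjoint. The number $c_{i}(Y)$ does not depend
on the $i$-th row. Moreover, if the other rows are given and
$c_{i}(Y)=\pm c_{i}^{e}$, then \textit{exactly one} choice of the $i$-th row
puts $Y$ in $\pm\Omega_{e}$.

Choose maps $\mathbf{h}_{j}:\Z_{q}^{r}\to\ker A_{j}$ and put
$\bp_{Y}=\sum_{j}\mathbf{h}_{j}(Y_{j})$. Then $A_{i}\bp_{Y}$ does not depend on
the $i$-th row. If $Y$ and $Y'$ differ in a row $j\ne i$, then
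$A_{i}(\bp_{Y}-\bp_{Y'})$ is a nonzero linear function of the chosen maps, since
$\ker A_{j}\not\subset\ker A_{i}$. For a generic choice none of these finitely
many vectors vanishes. After multiplying the maps by a large number, the sets
$A_{i}(\bp_{Y}+2B)$ and $A_{i}(\bp_{Y'}+2B)$ are disjoint in all such cases. In
particular, the balls $\bp_{Y}+2B$ are disjoint.

Define $u_{i}(\bx)=\rho_{i,c_{i}(Y)}(\bx-\bp_{Y})$ if
$A_{i}\bx\in A_{i}(\bp_{Y}+2B)$ for some $Y$, and $u_{i}(\bx)=0$ otherwise. This
is a well defined bounded Borel function of type $i$. The sum $u=\sum u_{i}$
satisfies
\[
\pm u(\bp_{Y}+\bx)\le V_{e}(\bx)\qquad(Y\in\pm\Omega_{e},\ \bx\in2B).
\]
Take $\chi\in C^{\infty}$ supported inside $2B$, with $0\le\chi\le1$ and
$\chi=1$ on $B$. Let $M=\sup|u|+\max_{e}\max_{2B}|V_{e}|$. Put
\[
f(\bp_{Y}+\bx)=\pm\chi(\bx)\big(V_{e}(\bx)-M\big)\qquad(Y\in\pm\Omega_{e},\ \bx\in2B),
\]
and $f=0$ elsewhere. This function has the stated regularity. On each of these
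balls $\pm(f-u)=\chi\cdot(V_{e}\mp u-M)+(1-\chi)(\mp u)$, and so $|f-u|\le M$
everywhere. Convolving with a mollifier $\phi$, we get $u*\phi\in\cR$ and
$|f*\phi-u*\phi|\le M$. Since $f*\phi\to f$ uniformly, the first assertion
follows.

Suppose now that $v=\sum v_{i}\in\cR$ satisfies $|f-v|\le M$ on all the balls
$\bp_{Y}+B$. Then $\pm v(\bp_{Y}+\bx)\le V_{e}(\bx)$ for $Y\in\pm\Omega_{e}$ and
$\bx\in B$. Let $v_{i,c}(\bx)$ be the mean of $v_{i}(\bp_{Y}+\bx)$ over all $Y$
with $c_{i}(Y)=c$. Averaging over $\pm\Omega_{e}$ and using the uniqueness of
the $i$-th row, we obtain $\pm\sum_{i}v_{i,\pm c_{i}^{e}}\le V_{e}$ on $B$. The
continuous functions $\frac12(v_{i,c}-v_{i,-c})$ are odd in $c$, and hence they
solve the system on $B$. This is a contradiction.
\end{proof}

Our first obstruction comes from the numbers $\xi_{n}=(-1/\varphi)^{n}$, where
$\varphi=(1+\sqrt5)/2$. They satisfy $\xi_{n}=\xi_{n-1}+\xi_{n-2}$ and tend to
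zero. No nonempty sum of them vanishes, since their algebraic conjugates
$\varphi^{n}$ are positive. We make this quantitative by Liouville's argument.

\stm{Lemma 2.4}{There is an odd function $\rho:\R\to[-1,1]$ such that

1) $\rho(s)+\rho(t)\le\rho(s+t)+1$ for all $s,t$;

2) $\rho(\xi_{n})\ge1-80/n$ for all $n\ge1$;

3) $|\rho(s)-\rho(t)|\le64\,|s-t|/\min(|s|,|t|)^{4}$ for $s,t\ne0$.}

\begin{proof}
For a finite nonempty list $\nu=(n_{i})$ of positive integers, with repetitions
allowed, put $S(\nu)=\sum\xi_{n_{i}}$, $W(\nu)=\sum1/n_{i}$ and
$n=n(\nu)=\min n_{i}$. We first show that
\[
W(\nu)\le1/40\quad\text{implies}\quad\varphi^{-2n}\le|S(\nu)|\le\varphi^{-n/2}.\tag{2.5}
\]
The upper bound follows from the inequality $\varphi^{-l/2}\le2/l$. For the
lower bound, note that $\sum_{m=n+1}^{2n}\varphi^{-|l-m|}\le20n/l$ for every
$l\ge1$. Indeed, the sum is always less than $5$, and for $l>4n$ it is at most
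$n\varphi^{-l/2}$. By averaging, some $m\in(n,2n]$ satisfies
\[
\sum_{i}\varphi^{-|n_{i}-m|}\le20W(\nu)\le\tfrac12.
\]
The algebraic integer $s=\sum_{n_{i}\le m}\xi_{n_{i}}$ has conjugate
$\sum_{n_{i}\le m}\varphi^{n_{i}}\in(0,\varphi^{m}/2]$. The product of the two is
a nonzero integer, so $|s|\ge2\varphi^{-m}$. The other terms of $S(\nu)$
contribute at most $\varphi^{-m}/2$. This proves (2.5).

Define
\[
\delta(t)=\min\Big\{2,\ \inf_{\nu}\big(80W(\nu)+2\varphi^{2n(\nu)}|t-S(\nu)|\big)\Big\}.
\]
Joining two lists shows that $\delta(s+t)\le\delta(s)+\delta(t)$. Clearly
$\delta(\xi_{n})\le80/n$, and (2.5) gives $\delta(0)=2$. If the expression under
the infimum is less than $2$, then $|t|\le2\varphi^{-n(\nu)/2}$ by (2.5), so
$2\varphi^{2n(\nu)}\le32/t^{4}$. Therefore
$\delta(s)\le\delta(t)+32|s-t|/t^{4}$ for $t\ne0$.

Put $\rho(t)=(1-\delta(t))_{+}-(1-\delta(-t))_{+}$. Then 3) holds. Since
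$\delta(t)+\delta(-t)\ge2$, we have $\rho(t)\ge1-\delta(t)$, with equality if
$\rho(t)>0$. This gives 2). Property 1) says that
$\rho(t_{1})+\rho(t_{2})+\rho(t_{3})\le1$ whenever $t_{1}+t_{2}+t_{3}=0$. This is
obvious if at most one term is positive. If the first two are positive, their
sum is $2-\delta(t_{1})-\delta(t_{2})\le2-\delta(-t_{3})\le1-\rho(t_{3})$.
\end{proof}

\stm{Lemma 2.5}{If the weights are linearly dependent, then there is an
obstruction whose right-hand sides have modulus of continuity
$O(1/\log(1/h))$.}

\begin{proof}
Pass to a minimal dependent subfamily and rescale it so that
$\ba^{1}+\dots+\ba^{k}=0$. Here $k\ge3$, and the vector $t$ with coordinates
$t_{i}=\ba^{i}\cdot\bx$ runs over the hyperplane
$T=\{t\in\R^{k}:\sum t_{i}=0\}$. Put $u(t)=\sum\rho(t_{i})$. By 1), $u\le k-2$ on
$T$. For $n>2k$ the points
\[
t^{n}=(\xi_{n-1},\xi_{n-3},\dots,\xi_{n-2k+5},\ \xi_{n-2k+4},\ -\xi_{n})
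\]
belong to $T$. By 2), $u(t^{n})\ge k-2-O(1/n)$.

Let $\omega$ be the concave modulus of continuity equal to $1/\log(1/h)$ for
$0<h\le e^{-2}$ and to $1/2$ for larger $h$. For a sufficiently large constant
$C$,
\[
u(t)\le u(t^{n})+C\omega(|t-t^{n}|)\qquad(t\in T,\ n>2k).\tag{2.6}
\]
Indeed, if $h=|t-t^{n}|\ge\varphi^{-8n}$, this follows from the two preceding
bounds. Otherwise all coordinates of $t$ and $t^{n}$ are at least
$\varphi^{-n}/2$ in absolute value, and 3) gives
$|u(t)-u(t^{n})|=O(\varphi^{4n}h)=O(\sqrt h)$.

Let $V(t)$ be the infimum over $n$ of the right-hand side of (2.6). Then $V$ has
modulus of continuity at most $C\omega$, $V\ge u$, and $V(t^{n})=u(t^{n})$.
Similarly, by 3), there is a Lipschitz function $V_{0}\ge\rho$ on $\R$ which
equals $\rho$ at $-\xi_{1},\dots,-\xi_{2k}$. Consider the system
\[
\pm\sum_{i=1}^{k}g_{i}(t_{i})\le V\big(\pm(t_{\pi(1)},\dots,t_{\pi(k)})\big),
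\qquad\pm g_{i}(t_{i})\le V_{0}(\pm t_{i}),\tag{2.7}
\]
with both choices of sign, all permutations $\pi$ and all $i$. It has the
bounded Borel solution $g_{i}=\rho$.

Suppose continuous functions satisfy (2.7) on $T\cap[-1,1]^{k}$. Put
$G(s)=\frac{1}{2k}\sum_{i}(g_{i}(s)-g_{i}(-s))$. Averaging gives
$\sum G(t_{i})\le V(t)$ on this set and $G\le V_{0}$ on $[-1,1]$. Thus the odd
function $F=G-\rho$ satisfies $F(\xi_{n})\ge0$ for $n\le2k$. At the points
$t^{n}$ we get
\[
F(\xi_{n})\ge F(\xi_{n-1})+F(\xi_{n-3})+\dots+F(\xi_{n-2k+5})+F(\xi_{n-2k+4})\qquad(n>2k).
\]
By induction $G(\xi_{n})\ge\rho(\xi_{n})$ for all $n$. This is impossible, since
$\rho(\xi_{n})\to1$ and $G(\xi_{n})\to G(0)=0$.
\end{proof}

We can now prove the main result.

\stm{Theorem 2.1}{1) Let the weights be linearly independent, and let $Q$ be a
convex body for which $P$ is admissible. Then $\cR$ is proximinal in $C(Q)$.

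2) Let the weights be linearly dependent, and let $Q$ be any compact set with
an interior point. Then some $f\in C(Q)$, with modulus of continuity
$O(1/\log(1/h))$, has no best approximation in $\cR$, nor in the closure of
$\cR$.}

\begin{proof}
1) Start with a feasible tuple and apply Lemma 2.2 repeatedly. The tuples
converge uniformly to a feasible tuple without jumps. Its functions extend
continuously to $I_{i}$, and then to $\R$. They satisfy (2.1) on $D$, hence on
$\Int P$ by continuity, and hence on $P$ by continuity along segments.

2) Let $B_{1}\subset Q$ be a closed ball, which we may center at the origin. We
claim that on some smaller ball $B_{0}$ every function in the closure of $\cR$
coincides with a member of $\cR$. Granting this, take $f$ and $M$ from Lemmas
2.3 and 2.5. Then $E(f)\le M$, so a best approximation from the closure would
give some $v\in\cR$ with $|f-v|\le M$ on $B_{0}$. There is no such $v$.

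To prove the claim, fix $i$, and for $j\ne i$ choose $\mathbf{h}_{j}\perp\ba^{j}$
with $\ba^{i}\cdot\mathbf{h}_{j}=1$. The product of the difference operators with
steps $t\mathbf{h}_{j}$ takes $v=\sum g_{j}(\ba^{j}\cdot\bx)$ to
$(\Delta_{t}^{r-1}g_{i})(\ba^{i}\cdot\bx)$. Hence, on a fixed small interval $I$
around zero, all differences of $g_{i}$ of order $r-1$ are bounded by
$2^{r-1}\|v\|$. Whitney's theorem \cite{Wh} states that the distance from a
continuous function on a compact interval to the polynomials of degree less
than $l$ is at most $C_{l}$ times the supremum of the absolute values of its
$l$-th differences. So $g_{i}=\tilde g_{i}+q_{i}$, where $\deg q_{i}\le r-2$ and
$|\tilde g_{i}|\le C\|v\|$ on $I$.

Choose $B_{0}\subset B_{1}$ with $\ba^{i}\cdot B_{0}\subset I$ for all $i$. Write
an element of the closure as an absolutely convergent series of members of
$\cR$, and decompose each term as above. The series of the functions
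$\tilde g_{i}$ converge uniformly on $I$. The series of the polynomial parts
then converges on $B_{0}$, within a finite dimensional subspace of $\cR$. This
proves the claim.
\end{proof}

\stm{Corollary 2.1}{Let $Q$ be a smooth convex body, and suppose $\sigma$ is not
mean periodic. The following are equivalent:

a) the weights are linearly independent;

b) $\cR$ is proximinal in $C(Q)$;

c) every $f\in C(Q)$ has a uniformly convergent minimizing sequence in
$\mathcal{N}(\sigma)$.}

This follows at once from Theorem 2.1, since $P$ is admissible when $Q$ is
smooth and the weights are independent.

For two weights smoothness can be replaced by an exact condition. Call a vertex
$z$ of the rectangle $K$ \textit{isolated} if the two sides through $z$ meet $P$
only at $z$. Recall that a \textit{path} is a sequence of points of $Q$ whose
steps are nonzero and orthogonal alternately to the two weights. It is
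\textit{irreducible} if no path with fewer points has the same ends.

\stm{Corollary 2.2}{Let $r=2$ and let $Q\subset\R^{d}$ be any convex body. The
following are equivalent:

a) $\cR$ is proximinal in $C(Q)$;

b) $\cR$ is closed in $C(Q)$;

c) the irreducible paths of $Q$ have bounded lengths;

d) no vertex of $K$ is isolated.}

\begin{proof}
Clearly a) implies b). The equivalence of b) and c), for any compact $Q$, is
Medvedev's theorem \cite{Med}.

Suppose d) fails. We may assume that $K=[0,1]^{2}$ and that the origin is
isolated. By compactness there are numbers $1=s_{0}>s_{1}>\dots\to0$ such that
$y\in P$ and $\min(y_{1},y_{2})\le s_{n+1}$ imply $\max(y_{1},y_{2})\le s_{n}$.
Let $\psi_{N}$ be continuous and nonincreasing, with
$\psi_{N}(s_{n})=\min(n,N)$. Then $|\psi_{N}(y_{1})-\psi_{N}(y_{2})|\le2$ on $P$.
In any representation of this difference as $g(y_{1})+h(y_{2})$, the function
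$g-\psi_{N}$ is locally constant on $(0,1)$, so $g$ has oscillation $N$. By the
open mapping theorem, $\cR$ is not closed.

Suppose d) holds. We check that $P$ is admissible. Let $z\in P$ and
$w\in\Int P$. If they share a coordinate, the segment from $z$ to $w$ gives
what is required. Otherwise we may assume that $w_{1}>z_{1}$ and $w_{2}>z_{2}$.
If one of the rays from $z$ in the directions $\mathbf{e}_{1},\mathbf{e}_{2}$
meets $\Int P$, we are done. If neither does, then $P$ lies in the quadrant
bounded by these rays, so $z$ is a vertex of $K$. By d), one of the rays
contains a point $y\ne z$ of $P$. The triangle $zyw$ lies in $P$, and hence the
open segment $(z,y)$ lies in $P^{*}$. Theorem 2.1 now gives a).
\end{proof}

Thus d) describes exactly the convex bodies which satisfy the proximinality
hypothesis of the error formula in \cite[Corollary 2.1]{Is22}.

\bigskip

\textbf{Example 1.} The unit cube with the weights $(1,2,0)$ and $(2,-1,0)$ is
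mentioned in \cite{Is09} as a case which the cross section condition does not
cover. Here $P$ has vertices $(0,0)$, $(1,2)$, $(3,1)$, $(2,-1)$ and contains no
vertex of $K$, so $\cR$ is proximinal. With the further weight $(1,0,0)$, it is
not proximinal on any compact set with an interior point.

\bigskip

\textbf{Example 2.} Convexity cannot be omitted from Corollary 2.2. Let $T$ be
the triangle $0\le x/2\le y\le x\le1$, let
$Q=([0,1]^{2}\times\{0\})\cup(T\times[-1,1])$, and approximate by sums
$g(x)+h(y)$. Any two points of $Q$ are joined by a path with at most three
points. Put $s(t)=\sin\sqrt{\log(1/t)}$. The function $\phi=s(x)-s(y)$ extends
continuously to $T$. Let $f=2z+|z|\phi$ on the prism and $f=0$ on the square.

The sums $s(\max(x,1/n))-s(\max(y,1/n))$ are bounded by $2$ and tend to $\phi$
uniformly on $T$. Hence $E(f)\le2$. If $\|f-g-h\|\le2$, then taking $z=\pm1$
gives $g+h=\phi$ on $T$. So $g-s$ is constant on $(0,1)$, and $g$ is
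discontinuous at zero. The conjecture of \cite{Is09} is therefore false for
general compact sets. An earlier example with a bounded but no continuous best
approximation is in \cite[p.~73]{Kh}.

\bigskip\bigskip

\centerline{\textbf{3. TWO FURTHER RESULTS}}

\bigskip

We first show that, with more weights, the function in Theorem 2.1 can be taken
infinitely differentiable. Let $m\ge2$, and let
$\ba^{0},\dots,\ba^{2m}\in\R^{m}$ be weights any $m$ of which are independent. By
Forster's theorem \cite{For}, after applying an invertible linear map to such
vectors and normalizing them to unit length, we have
$\sum_{i}(\ba^{i}\cdot\bx)^{2}=\frac{2m+1}{m}|\bx|^{2}$. We use this
normalization, which amounts to a linear change of variables. It gives
\[
\sum_{i\ne l}(\ba^{i}\cdot\bx)^{2}\ge\gamma|\bx|^{2}\quad\text{for every }l,
\qquad\gamma=1+1/m>1.\tag{3.1}
\]
Because $\gamma>1$, quadratic minima in $2m$ of the directions can dominate a
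sharper minimum in the remaining one. This will let us pass to ever smaller
scales with constant right-hand sides.

Below, a \textit{hyperplane of type} $i$ is a set $\{\ba^{i}\cdot\bx=s\}$ with
$s\ne0$. The one through $\bp$ is denoted by $H_{i}(\bp)$. For a parameter
$0<\tau<1$ and a hyperplane or point $H$, put
\[
e_{H}(\bx)=\inf_{n\ge0}\dist(\tau^{-n}\bx,H)^{2}.
\]
Note that $e_{H}\le e_{\bp}$ if $\bp\in H$, and that
$e_{H}\le\tau^{-2}e_{\tau H}$.

\stm{Definition 3.1}{Let $\cS$ be a finite set of hyperplanes. A scheme from
$\cS$ is a finite sequence of pairs $(H,F)$, each consisting of a hyperplane and
a nonnegative Borel function of the same type. It begins with the initial pairs
$(H,e_{H})$, $H\in\cS$. Each later pair $(H,F)$ has some earlier pairs as
parents, subject to the following conditions. The pair and its parents have
distinct types, their hyperplanes have a common point, and for some
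$\varepsilon>0$ the function $F$ does not exceed the sum of the parents'
functions wherever that sum is less than $\varepsilon$.

We say that $\cS$ generates $H$ if, for every $\kappa>0$, some scheme from $\cS$
contains $(H,\kappa e_{H})$ as a noninitial pair.}

Schemes can be concatenated, so generation is transitive. If $\cS$ generates
$H$ and $\theta>0$, then $\theta\cS$ generates $\theta H$ with the same $\tau$.
To see this, replace each pair $(H,F)$ by $(\theta H,\theta^{2}F(\bx/\theta))$.

Choose nonzero multiples $\bb^{i}$ of $\ba^{i}$, $0\le i\le m$, with
$\bb^{0}+\dots+\bb^{m}=0$.

\stm{Lemma 3.1}{Let $0\le j\le m$ and $J=\{0,\dots,m\}\setminus\{j\}$. Let $\bp$
and $\bp'$ lie in a hyperplane $H$ of type $j$. Suppose that
\[
\ba^{i}\cdot\bp\ne0\quad(0\le i\le2m),\qquad
\sum_{i\in I}\bb^{i}\cdot\bp\ne\sum_{i\in I'}\bb^{i}\cdot\bp'\tag{3.2}
\]
for all $I,I'\subset J$ except $I=I'=\emptyset$ and $I=I'=J$. Then for all
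sufficiently small $\tau$ the hyperplanes $H_{i}(\bp),H_{i}(\bp')$, $i\in J$,
generate $H$.}

\begin{proof}
We use the following observation twice. Let $\ell_{i}$ be finitely many linear
forms on a vector space, such that $(\ell_{i}(x))$ is never a nonconstant vector
of zeros and ones. Then for small $\tau$ the inequalities
$|\tau^{-n_{i}}\ell_{i}(x)-1|\le\tau$ force all the integers $n_{i}$ to be equal.
Otherwise, with $n=\min n_{i}$, the vector $(\ell_{i}(\tau^{-n}x))$ would be
within $2\tau$ of a nonconstant vector of zeros and ones in every coordinate.
But these vectors have positive distance from the range of $(\ell_{i})$.

Start with the initial pairs and append $(H,Z)$, where
\[
Z(\bx)=\inf\Big\{\sum_{i\in J}e_{H_{i}(\bp')}(\bx'):\ \bb^{j}\cdot\bx'=\bb^{j}\cdot\bx\Big\}.
\]
This function is upper semicontinuous and of type $j$. The parents are the
initial pairs of the hyperplanes $H_{i}(\bp')$. We claim that for some $c>0$,
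\[
c\,e_{\bp}\le Z+\sum_{i\in J}e_{H_{i}(\bp)}\tag{3.3}
\]
wherever the right-hand side is sufficiently small. If it is less than $\eta$ at
$\bx$, there are $\bx'$ with $\bb^{j}\cdot\bx'=\bb^{j}\cdot\bx$ and integers
$n_{i},n_{i}'\ge0$ such that
\[
\sum_{i\in J}\big(\ba^{i}\cdot(\tau^{-n_{i}}\bx-\bp)\big)^{2}
+\sum_{i\in J}\big(\ba^{i}\cdot(\tau^{-n_{i}'}\bx'-\bp')\big)^{2}<\eta.
\]
On the space of pairs $(\bx,\bx')$ with $\bb^{j}\cdot\bx'=\bb^{j}\cdot\bx$ we have
$\sum_{J}\bb^{i}\cdot\bx=\sum_{J}\bb^{i}\cdot\bx'$. So by (3.2) the observation
applies to the forms $(\bb^{i}\cdot\bx)/(\bb^{i}\cdot\bp)$ and
$(\bb^{i}\cdot\bx')/(\bb^{i}\cdot\bp')$, $i\in J$. For small $\eta$ all the
exponents therefore equal one number $n$. The vectors $\ba^{i}$, $i\in J$, form
a basis, so $c|\tau^{-n}\bx-\bp|^{2}<\eta$. This proves (3.3), and we may append
the pairs $(H_{l}(\bp),c\,e_{H_{l}(\bp)})$ for all $l>m$.

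Next fix any $l$ and consider the $2m$ forms
$(\ba^{i}\cdot\bx)/(\ba^{i}\cdot\bp)$, $i\ne l$. If their values are all zeros
and ones, then $m$ of the values are equal. Hence $\bx=0$ or $\bx=\bp$, and all
the values are equal. The observation and (3.1) now give
\[
\gamma e_{\bp}\le\sum_{i\ne l}e_{H_{i}(\bp)}
\]
wherever the right-hand side is sufficiently small. Thus, if the scheme contains
pairs $(H_{i}(\bp),\kappa_{i}e_{H_{i}(\bp)})$ with $\kappa_{i}>0$ for all
$i\ne l$, we may append $(H_{l}(\bp),\kappa e_{H_{l}(\bp)})$ for any positive
$\kappa\le\gamma\min\kappa_{i}$. Do this first for $l=j$, and then repeatedly for
all $l$. Since $\gamma>1$, every $\kappa$ is reached.
\end{proof}

\stm{Theorem 3.1}{Suppose $2m+1$ of the weights lie in an $m$-dimensional
subspace, $m\ge2$, and any $m$ of them are linearly independent. Then for every
compact set $Q\subset\R^{d}$ with an interior point, some
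$f\in C^{\infty}(\R^{d})$ has no best approximation on $Q$ in the closure of
$\cR$. In particular, this holds for any five or more weights in the plane.}

\begin{proof}
By Lemma 2.3 and the proof of Theorem 2.1, it suffices to find an obstruction
with polynomial right-hand sides. We may work in $\R^{m}$ with the above
normalization, since the obstruction can be pulled back to $\R^{d}$ by a linear
map.

Let $\Gamma=\Z[\sqrt2]$, and call $|\alpha|+|\beta|$ the \textit{height} of
$\alpha+\beta\sqrt2$. Let $\mathcal{H}$ consist of the hyperplanes
$H=\{\bb^{j}\cdot\bx=s\}$ with $0\le j\le m$ and $0\ne s\in\Gamma$. The height of
$H$ is the height $h$ of $s$. Points of $H$ have coordinates
$t_{i}=\bb^{i}\cdot\bx$, $i\in J$, subject only to $\sum t_{i}=-s$. Choose
$\bp^{0}\in H$ whose coordinates lie in $\Gamma$ and have heights at most
$h/m+2$.

The conditions (3.2) require at most $N=2m+1+4^{m}$ affine functions on
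$H\times H$ to be nonzero. None of them vanishes identically: each is either
nonconstant or a nonzero multiple of $s$. Their product is a nonzero polynomial
of degree at most $N$. It is therefore nonzero at some pair $(\bp,\bp')$
obtained from $(\bp^{0},\bp^{0})$ by adding integers between $0$ and $N$ to
$m-1$ coordinates of each point and adjusting the last coordinate. The new
coordinates have heights at most $h/m+2+mN$. This is less than $h$ once $h$
exceeds some $h_{0}\ge1$.

Let $\cS$ be the finite set of hyperplanes in $\mathcal{H}$ of height at most
$h_{0}$. By Lemma 3.1 and induction on the height, $\cS$ generates any given
member of $\mathcal{H}\setminus\cS$ for all sufficiently small $\tau$. Choose
$\theta\in\Gamma\cap(0,1)$ so small that $\theta\cS\cap\cS=\emptyset$. Then fix a
power $\tau=\theta^{k}$ so small that $\cS$ generates all of $\theta\cS$. By
dilation and transitivity, $\cS$ generates all of $\tau\cS$. Hence there is a
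scheme $(H_{l},F_{l})$ from $\cS$ which contains the noninitial pair
$(\tau H,\tau^{-2}e_{\tau H})$ for every $H\in\cS$.

Let $H^{\pm}=\{\bb^{0}\cdot\bx=\pm1\}\in\cS$. Choose $\varepsilon>0$ which works
for all pairs of the scheme, and so small that $e_{H^{+}}$ and $e_{H^{-}}$ are
nowhere both less than $\varepsilon$. This is possible because they are small
only in opposite open half-spaces.

Introduce an unknown $u_{l}$ for each pair, and write $u_{H}$ for the unknown of
the initial pair $(H,e_{H})$. For a noninitial pair let $\Sigma_{l}$ be the sum
of the unknowns of its parents. Write $\Sigma_{H}$ for this sum when the pair is
$(\tau H,\tau^{-2}e_{\tau H})$. Consider the system
\[
u_{l}\le\Sigma_{l},\qquad u_{H}\le\Sigma_{H},\qquad u_{H}\le\dist(\bx,H)^{2},
\qquad\varepsilon-u_{H^{-}}\le\Sigma_{H^{+}},\tag{3.4}
\]
where $l$ runs over the noninitial pairs and $H$ over $\cS$. It has the form
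required in Definition 2.2, with polynomial right-hand sides. The functions
$u_{l}=\min(\varepsilon,F_{l})$ solve it. Indeed, the first inequalities hold by
Definition 3.1, the second because $e_{H}\le\tau^{-2}e_{\tau H}$, the third by
the definition of $e_{H}$, and the last because
$\varepsilon-u_{H^{-}}\le u_{H^{+}}$.

Now take any solution on a ball centered at the origin which meets all the
hyperplanes of the scheme and contains the common points of Definition 3.1. By
the third inequalities, $u_{H}\le0$ on $H$. Suppose that $u_{H}\le0$ on
$\tau^{n}H$ for all $H\in\cS$. Evaluating the first inequalities at the common
points multiplied by $\tau^{n}$, we find successively that $u_{l}\le0$ on
$\tau^{n}H_{l}$. The second and the last inequalities then give $u_{H}\le0$ on
$\tau^{n+1}H$ and $u_{H^{-}}\ge\varepsilon$ on $\tau^{n+1}H^{+}$. So for all
$n\ge1$ the function $u_{H^{-}}$ is at most $0$ on $\tau^{n}H^{-}$ and at least
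$\varepsilon$ on $\tau^{n}H^{+}$. It is discontinuous at the origin, and (3.4)
is an obstruction.
\end{proof}

We finally return to the general maps $A_{i}$ of Definition 2.2.

\stm{Theorem 3.2}{Let $W_{i}$ be the row space of $A_{i}$, and suppose that no
$W_{i}$ contains another. If the sum $W_{1}+\dots+W_{r}$ is not direct, then the
space of sums $\sum g_{i}(A_{i}\bx)$ with continuous $g_{i}$ is not proximinal in
$C(Q)$ for any compact set $Q$ with an interior point.}

\begin{proof}
By Lemma 2.3 we only need an obstruction. Let $W_{1},\dots,W_{k}$ be a minimal
subfamily whose sum is not direct. Take a basis $(\ba^{1,l},\dots,\ba^{k,l})$,
$l=1,\dots,p$, of the space of tuples in $W_{1}\times\dots\times W_{k}$ with zero
sum. By minimality, the vectors $\ba^{i,1},\dots,\ba^{i,p}$ are independent for
each $i$. Extend them to a basis of $W_{i}$. All linear relations among the
vectors of these $k$ bases follow from the relations $\sum_{i}\ba^{i,l}=0$.

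\textbf{Case 1.} $k\ge3$. Use the system (2.7) with $t_{i}=\ba^{i,1}\cdot\bx$,
allowing the $i$-th unknown to be any function of $A_{i}\bx$. It still has a
bounded Borel solution. Restrict it to the subspace orthogonal to all the basis
vectors other than $\ba^{1,1},\dots,\ba^{k,1}$. There $A_{i}\bx$ depends only on
$t_{i}$, and $t$ still runs over all of $T$. By the proof of Lemma 2.5, there is
no continuous solution on a large ball.

\textbf{Case 2.} $k=2$. The bases contain vectors $\bb\in W_{1}\setminus W_{2}$
and $\mathbf{c}\in W_{2}\setminus W_{1}$. Put
$(x,y,z)=(\bb\cdot\bx,\ba^{1,1}\cdot\bx,\mathbf{c}\cdot\bx)$. Restricting to the
subspace orthogonal to the basis vectors other than $\bb$, $\pm\ba^{1,1}$ and
$\mathbf{c}$, we see that it suffices to treat unknowns $g(x,y)$ and $h(y,z)$ on
$\R^{3}$. Let
\[
u=(\sin x-\sin z)\sign y,\qquad F=\{|x-z|\le|y|\}.
\]
We have $|u(w)-u(w')|\le4|w-w'|$ for $w\in\R^{3}$ and $w'\in F$. This is clear if
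$\sign y=\sign y'$, and otherwise it follows from $|x'-z'|\le|y'|\le|w-w'|$.
Hence the Lipschitz functions $V_{\pm}(w)=\inf_{w'\in F}(\pm u(w')+4|w-w'|)$
satisfy $V_{\pm}\ge\pm u$, with equality on $F$. The system
$\pm(g+h)\le V_{\pm}$ thus has a bounded Borel solution, and any solution has
$g+h=u$ on $F$. For fixed $y\ne0$ this makes $g(x,y)-\sin x\sign y$ locally
constant in $x$. So $g(1,y)-g(0,y)=\sin1\cdot\sign y$ for small $y\ne0$, and $g$
is discontinuous.
\end{proof}

\stm{Corollary 3.1}{Let $S_{1},\dots,S_{r}$ be nonempty subsets of
$\{1,\dots,d\}$, none containing another. The sums
$\sum g_{i}((x_{j})_{j\in S_{i}})$ with continuous $g_{i}$ are proximinal in
$C([0,1]^{d})$ if and only if the sets $S_{i}$ are pairwise disjoint.}

\begin{proof}
Necessity is a special case of Theorem 3.2. Sufficiency is the classical
levelling argument of \cite{DS}. In each term of a minimizing sequence, replace
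$g_{1},\dots,g_{r}$ in turn by the mean of the maximum and the minimum of
$f-\sum_{j\ne i}g_{j}$ over the variables outside $S_{i}$. This does not increase
the error. Since the sets are disjoint, the new functions have modulus of
continuity at most $\omega_{f}$. After adding constants with zero sum, the
Arzel\`a--Ascoli theorem applies.
\end{proof}

\textbf{Remark.} Two questions remain open here. We do not know whether every
smooth function has a best approximation on the disk when there are three or
four weights. The proof of Theorem 3.1 needs five, because with fewer weights
one cannot have $\gamma>1$ in (3.1). Also, for three or more independent weights
we have proved only that admissibility is sufficient, and we have no description
of all nonsmooth convex bodies on which $\cR$ is proximinal.

\bigskip

\end{document}
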